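# Distributed Resilient Submodular Maximization with a Shared Random Seed: Logarithmic Dependence on the Number of Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A robot team is split into $K$ cliques that cannot communicate with one another. Each robot picks one strategy, an attacker who sees these choices removes up to $\alpha$ robots, and a monotone submodular function scores the survivors. At curvature one, the published approximation factors for this problem grow at least linearly in $\alpha$ in the worst case. We show that a short random seed, shared before deployment and known to the attacker, gives an expected approximation factor $O(K\log\alpha/\log K)$ for $2\le K\le\alpha$. A matching lower bound holds throughout this range. For a general objective, the local computation is exponential in the clique size, and polynomially many function evaluations cannot achieve the same factor. For target tracking with axis-parallel rectangular footprints of two shapes, the algorithm has a polynomial-time implementation. Its factor there is $O(\log 2\alpha)$ for any team size, provided the cliques are grid cells and both the number of strategies per robot and the ratio of sensing range to communication range are bounded.

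## I. Introduction

A robot team under attack must balance redundancy against coverage. The right balance depends on how many robots will survive. A group that is cut off from the rest of the team does not know this number, even if it knows the attacker's budget, because the attacker may spend that budget elsewhere. For example:

- *(Few survivors)* If one robot of the group will remain, all of its members should watch the largest cluster of targets.
- *(Many survivors)* If most will remain, they should watch different targets.

Zhou and Tokekar [1] formulated this problem for a team of $N$ robots partitioned into cliques. We determine its best approximation factor, up to a constant, when the cliques share a random seed, local computation is unrestricted, and $2\le K\le\alpha$.

**Related work.** *(Resilient submodular maximization)* Orlin et al. [2] studied worst-case removals under a cardinality constraint. Tzoumas et al. [3] treated matroid constraints, and Zhou et al. [4] applied their method to target tracking. The attacker's own problem is hard to approximate from function evaluations [5]. For coverage functions it is the minimum $k$-union problem [6].

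*(Distributed submodular maximization)* Without attacks, the loss caused by limited information is analyzed in [7], [8]. With attacks and $K\ge2$ cliques, [1, Theorem 1] states the ratio

$$\max\left\{\frac{1-\nu}{2},\ \frac{1}{(\alpha+1)K_2\omega_2},\ \frac{1}{(N-\alpha)K_2\omega_2}\right\}.\tag{1}$$

Here $\nu$ is the curvature, and $K_2$ and $\omega_2$ are the number of cliques and the clique number of a subgraph on $N-\alpha$ robots. The subsequent journal paper [9] obtains $(1-\nu)/2$ for its clique algorithm and $1-\nu$ for a myopic rule. Liu et al. [10] allow communication across a connected network. They obtain $\max\{\frac{1-c}{1+c},\frac1{1+\alpha},\frac1{N-\alpha}\}$, where $c$ is the total curvature. At curvature one and $N=2\alpha$, all of these ratios are $O(1/\alpha)$.

*(Techniques)* We use several known ideas:

- truncation of the objective at a guessed level [11];
- polymatroid duality [12];
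- simultaneous approximation of sorted prefix sums [13];
- a randomly shifted geometric grid [14];
- grouping congruent rectangles by a lattice point, as in [15].

Our lower bounds use locally indistinguishable strategies, in the spirit of [7], [8], and the hidden-set construction of [5].

**Contributions.**

- *(Solution)* With a shared seed and no messages between cliques, we achieve the expected factor $O(K\log\alpha/\log K)$ for $2\le K\le\alpha$. The bound improves when the cliques overlap little in what they can sense. For a general objective, the time is exponential in the clique size.
- *(Optimality)* No algorithm improves this factor by more than a constant in that range. If the cliques have only independent random coins, the factor is $\Omega(\sqrt\alpha)$ whenever $2+4\ln\alpha\le K\le\alpha$.
- *(Polynomial time)* A $\gamma$-approximation for the attacker's problem gives a polynomial-time implementation. The extra loss is $O(\gamma D\log(2\omega D))$, where $D$ is the number of strategies per robot and $\omega$ is the largest clique size. For the rectangular tracking model of [1], the extra loss is $O(D)$.

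**Organization of the paper.** Section II states the problem, Section III the algorithm, and Section IV the guarantees. Section V treats target tracking and Section VI concludes. The proofs are in the Appendix.

**Notations.** Logarithms are in base 2, except for $\ln$. For a nonnegative vector $x$, let $x(Q)=\sum_{i\in Q}x_i$. Let $x\langle q\rangle$ be the sum of its $q$ smallest entries, and let $x|_H$ be its restriction to $H$.

## II. Problem Formulation

The set $\mathcal R$ of $N$ robots is partitioned into cliques $\mathcal C_1,\dots,\mathcal C_K$, each of size at most $\omega$. Robot $i$ has a set $\mathcal X_i$ of $D$ strategies, and these sets are disjoint. The objective $f$ is monotone and submodular on $\bigcup_i\mathcal X_i$, with $f(\emptyset)=0$.

A *plan* $S$ gives each robot one strategy $s_i$. For $Q\subseteq\mathcal R$, write $S(Q)=\{s_i:i\in Q\}$.

**Problem 1 (Distributed Resilient Submodular Maximization [1]).** *Given $1\le\alpha<N$, choose a plan $S$ that maximizes*

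$$\operatorname{val}(S)=\min\{f(S(Q)):Q\subseteq\mathcal R,\ |Q|\ge N-\alpha\}.$$

*Each clique knows $\alpha$ and can evaluate $f$ only on sets of its own robots' strategies. Cliques exchange no messages.*

Let $f^\star$ be the optimum of the centralized problem. We assume $f^\star>0$.

We add one resource to the model of [1]: all robots hold the same random seed, drawn independently of $f$. The attacker acts after seeing both the seed and the plan. Performance is therefore measured by $\mathbb E[\operatorname{val}(S)]$, with the minimum inside the expectation.

## III. Algorithm

### A. Certificates

A certificate assigns each robot a share of the objective that remains valid whichever robots survive.

Consider a group $H$ of robots in one clique, a nonempty set of allowed strategies for each of them, and a *cap* $U\in(0,\infty]$. We always have $f(s)<U$ for every allowed strategy $s$. For $\beta\ge1$, a *$(U,\beta)$-certificate* is a plan $S$ for $H$ that uses allowed strategies, together with a vector $x\in\mathbb R_{\ge0}^H$, such that

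$$\beta f(S(Q))\ge\min\{U,x(Q)\}\qquad\text{for all }Q\subseteq H.\tag{2}$$

Let $P(q)$ be the maximum of $x\langle q\rangle$ over all $(U,1)$-certificates. A *$\beta$-solver* returns, for each $q=1,\dots,|H|$, a $(U,\beta)$-certificate with $x\langle q\rangle\ge P(q)$.

Different values of $q$ may lead to different plans. The procedure $\mathrm{Merge}(H,U)$, given as Algorithm 2 in the Appendix, combines them into one plan $S$ with

$$\beta f(S(Q))\ge\min\{U,P(|Q|)/16\}\qquad\text{for all }Q\subseteq H.\tag{3}$$

Once the cap is fixed, a group therefore does not need to know how many of its robots will survive.

### B. Distributed Algorithm

The seed makes the cliques use compatible caps. Put

$$L=\lceil\log(4\alpha)\rceil,\qquad\Lambda=2^L,\qquad w_i=\max_{s\in\mathcal X_i}f(s).$$

**Algorithm 1: Resilient selection with a shared seed**

The seed selects one of three modes, and all cliques execute that mode in parallel.

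1. *Myopic mode (probability $1/2$).* Each robot $i$ takes a strategy of value $w_i$.
2. *Uncapped mode (probability $1/4$).* Each clique runs $\mathrm{Merge}(\mathcal C_k,\infty)$ with all strategies allowed.
3. *Capped mode (probability $1/4$).* The seed also gives a uniform $r\in\{0,\dots,L-1\}$.
   - Each robot with $w_i>0$ finds the unique $U_i\in\{2^{r+jL}:j\in\mathbb Z\}$ with $U_i/\Lambda\le w_i<U_i$. It allows only strategies of value at least $U_i/\Lambda$.
   - Within each clique, the robots with the same cap $U$ form a group $H$ and run $\mathrm{Merge}(H,U)$.
   - Robots with $w_i=0$ choose arbitrarily.

A uniform seed with $4L$ possible values suffices. The algorithm does not use $N$, $K$ or the curvature.

## IV. Performance Analysis

**Curvature.** As in [1], $1-\nu$ is the minimum of $[f(T)-f(T\setminus\{s\})]/f(s)$. The minimum is over sets $T$ with at most one strategy per robot and over $s\in T$ with $f(s)>0$. Telescoping gives $f(T)\ge(1-\nu)\sum_{s\in T}f(s)$ for such sets.

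**Overlap.** Let $\Delta\ge1$ be the smallest number such that, for all plans $S$ and all $Q\subseteq\mathcal R$,

$$\sum_{k=1}^Kf(S(Q\cap\mathcal C_k))\le\Delta f(S(Q)).\tag{4}$$

Monotonicity gives $\Delta\le K$. Define the increasing function

$$\rho(t)=t\max\left\{1,\frac{\log(16\alpha)}{\log(16t)}\right\},\qquad t\ge1.$$

**Theorem 1 (Performance of Algorithm 1).**

1) (Approximation performance) *With a shared seed and a $\beta$-solver, Algorithm 1 returns a plan $S$ such that*

$$\frac{\mathbb E[\operatorname{val}(S)]}{f^\star}\ \ge\ \frac12\max\left\{1-\nu,\frac1{N-\alpha}\right\}+\frac1{512\,\beta\,\rho(\Delta)}.\tag{5}$$

2) (Running time) *Suppose the values of $f$ are rational. Up to polynomial factors in their bit length, each clique can use the following implementations.*

- *(a) For every $f$, one can take $\beta=1$, in time $(2D)^{O(\omega)}$.*
- *(b) Suppose a polynomial-time routine, given a set $Y$ of a clique's strategies and an integer $j\le|Y|$, returns a $j$-element subset of $Y$ whose value is at most $\gamma$ times the minimum. Then one can take $\beta=2\gamma D(1+\ln(\omega D))$, in polynomial time.*
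- *(c) Suppose $f$ counts the given planar points covered by axis-parallel rectangles, one per strategy, each a translate of one of two shapes. Then one can take $\beta=36D$, in polynomial time.*

**Theorem 2 (Limits).** *In each setting below, every algorithm has an instance with the given $K$ and $\alpha$ on which $\mathbb E[\operatorname{val}(S)]/f^\star$ is at most the stated bound. The implied constants are absolute.*

1) *With shared randomness, unrestricted computation and $2\le K\le\alpha$, the bound is $O\big(\frac{\log K}{K\log\alpha}\big)$.*

2) *With independent randomness in each clique, unrestricted computation and $2+4\ln\alpha\le K\le\alpha$, the bound is $3/\sqrt\alpha$.*

3) *With $K=1$ and access to $f$ only through at most $2^{\alpha^{1/4}}$ evaluations, the bound is $O(\alpha^{-1/4})$.*

**Approximation performance.** Since $\rho(\Delta)\le\rho(K)$, the optimal factor with shared randomness and unrestricted local computation is

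$$\Theta\!\left(\frac{K\log\alpha}{\log K}\right)\qquad\text{for }2\le K\le\alpha.$$

It is $\Theta(\log\alpha)$ for fixed $K$, and $\Theta(K)$ when $\alpha$ is at most a fixed power of $K$. For $K=\lceil2+4\ln\alpha\rceil$, sharing the seed lowers the factor from $\Omega(\sqrt\alpha)$ to $O(\log^2\alpha)$.

In (1) we have $K_2\omega_2\ge N-\alpha$. Hence the first term of (5) is already at least (1) whenever $N-\alpha\ge2$. Our guarantee is in expectation, whereas (1) is deterministic. When the curvature is small, the myopic ratio $1-\nu$ of [9] can exceed (5), by a factor of at most two.

**Running time.** Implementation (a) is slower than the $O(\omega^2D^2)$ algorithm of [1]. Part 3 of Theorem 2, a direct adaptation of [5], shows that its guarantee cannot be reached with polynomially many evaluations. Implementations (b) and (c) avoid this obstacle by using the structure of $f$.

For example, minimum $k$-union on $p$ sets has a polynomial-time $O(p^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$ [6, Theorem 1.6 and Lemma 1.3]. So (b) gives $\beta=O(D(\omega D)^{1/4+\varepsilon})$ for every explicitly given unweighted coverage function.

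## V. Target Tracking

In the tracking scenario of [1], each robot has $D=4$ trajectories. Each trajectory sweeps a rectangle of one of two shapes, and $f$ counts the covered targets. The curvature equals one as soon as two robots can cover the same nonempty set of targets.

Let $r_c$ be the communication range, and suppose each rectangle lies within distance $r_s$ of its robot. The robots in one cell of a square grid of side $r_c/\sqrt2$ form a clique.

**Corollary 1.** *For the objective of Theorem 1(2c), with these cliques and a shared seed, Algorithm 1 runs in polynomial time and has expected approximation factor*

$$O\big(D\,(1+r_s/r_c)^2\log(2\alpha)\big).$$

*Proof.* A target can be covered from at most $(2+2\sqrt2\,r_s/r_c)^2$ cells, and this number bounds $\Delta$. Also $\rho(\Delta)\le\Delta\log(16\alpha)/4$. Apply (5) with $\beta=36D$. ∎

The bound does not depend on the number of robots, the number or size of the cliques, or the curvature. We have not optimized the constants or run simulations.

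## VI. Conclusion

A shared seed makes the loss from isolating the cliques logarithmic in the number of attacks. With unrestricted local computation, the resulting factor is optimal up to a constant for $2\le K\le\alpha$. We make no optimality claim for $\alpha<K$.

We leave two questions open. Can the factor $D$ be removed from the polynomial-time implementations? Is the logarithm in Corollary 1 necessary for rectangles?

## Appendix

### a) Merging certificates

**Algorithm 2: $\mathrm{Merge}(H,U)$**

1. Run the $\beta$-solver. Let $p(q)$ be the largest value of $x\langle q\rangle$ among all returned certificates. Thus $p(q)\ge P(q)$ and $p(0)=0$.
2. Set $q_0=0$, $\lambda_0=0$ and $\ell_0\equiv0$.
3. For $j=1,2,\dots$, let $q_j$ be the least integer $q\in(q_{j-1},|H|]$ with $p(q)>4\ell_{j-1}(q)$. If there is none, go to step 4. Otherwise:
   - choose a returned certificate $(S^j,x^j)$ with $x^j\langle q_j\rangle=p(q_j)$;
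   - let $\lambda_j$ be the $q_j$-th smallest entry of $x^j$, and put $\ell_j(q)=p(q_j)+\lambda_j(q-q_j)$;
   - put $z_i^j=\min\{x_i^j,\lambda_j\}$ if $x_i^j>2\lambda_{j-1}$, and $z_i^j=0$ otherwise.
4. Robot $i$ takes its strategy from $S^j$ for the largest $j$ with $z_i^j>0$. If there is no such $j$, it takes any allowed strategy.

**Lemma 1.** *The plan $S$ returned by Algorithm 2 satisfies (3).*

*Proof.* We first show that step 3 discards little. Fix $j\ge1$. Let $a$ be the number of entries of $x^j$ that are at most $2\lambda_{j-1}$. The $q_{j-1}$ smallest entries of $x^j$ sum to at most $p(q_{j-1})$. Therefore

$$x^j\langle\min\{a,q_j\}\rangle\le p(q_{j-1})+2\lambda_{j-1}(q_j-q_{j-1})\le2\ell_{j-1}(q_j)<p(q_j)/2.$$

Since $x^j\langle q_j\rangle=p(q_j)$, this forces $a<q_j$. Hence $\lambda_j>2\lambda_{j-1}$, and every positive entry of $z^j$ lies in $(2\lambda_{j-1},\lambda_j]$. The entries set to zero total less than $p(q_j)/2$.

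For $q\ge q_j$, the $q$ smallest entries of $(\min\{x_i^j,\lambda_j\})_i$ sum to $\ell_j(q)$. Consequently

$$z^j(Q)\ge\ell_j(|Q|)-p(q_j)/2\ge\ell_j(|Q|)/2\qquad\text{if }|Q|\ge q_j.\tag{6}$$

Now fix $Q\subseteq H$ and put $\phi=\beta f(S(Q))$. We may assume $\phi<U$. Let $j$ be the largest index with $q_j\le|Q|$. The rule in step 3 gives $p(|Q|)\le4\ell_j(|Q|)$. If $j=0$, then $P(|Q|)=0$ and (3) holds. Otherwise (6) gives $z^j(Q)\ge p(|Q|)/8$.

Let $Q_h$ be the set of robots in $Q$ that use index $h$ in step 4. Monotonicity and (2) give $\phi\ge\min\{U,x^h(Q_h)\}$, so $\phi\ge z^h(Q_h)$. For $h>j$ and $i\in Q_h$,

$$z_i^h>2\lambda_{h-1}\ge2^{h-j}\lambda_j\ge2^{h-j}z_i^j.$$

Every robot with $z_i^j>0$ uses an index $h\ge j$. Thus

$$\frac{p(|Q|)}8\le\sum_{h\ge j}z^j(Q_h)\le\sum_{h\ge j}2^{j-h}z^h(Q_h)\le2\phi.\qquad∎$$

### b) Proof for Theorem 1

Let $S^\star$ be an optimal plan. Put $m=N-\alpha$, $V=f^\star/2$ and $g(Q)=f(S^\star(Q))$. The next lemma shows that $S^\star$ has a certificate that captures half of its value.

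**Lemma 2.** *There is $x^\star\in\mathbb R_{\ge0}^{\mathcal R}$ such that $g(Q)\ge\min\{V,x^\star(Q)\}$ for all $Q\subseteq\mathcal R$, and $x^\star\langle m\rangle\ge V$.*

*Proof.* Call $Q$ *cheap* if $g(Q)<2V$. Every cheap set has fewer than $m$ robots. Let

$$\lambda=\max_{Q\text{ cheap}}\frac{V-g(Q)}{m-|Q|},$$

and let $B$ attain the maximum. The empty set is cheap, so $\lambda>0$ and $g(B)<V$. By the choice of $\lambda$,

$$g(Q)\ge V-\lambda(m-|Q|)=g(B)+\lambda(|Q|-|B|)\qquad\text{for all cheap }Q.\tag{7}$$

For a normalized monotone submodular function $g$, Edmonds' theorem [12] states that

$$\max\{y(B):y\in[0,\lambda]^B,\ y(Q)\le g(Q)\ \ \forall Q\subseteq B\}=\min_{Q\subseteq B}\{g(Q)+\lambda|B\setminus Q|\}.$$

All subsets of $B$ are cheap, so by (7) the right side equals $g(B)$. Let $x^\star$ equal a maximizing vector $y$ on $B$ and equal $\lambda$ outside $B$. For $|Q|\ge m$,

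$$x^\star(Q)\ge g(B)-\lambda|B\setminus Q|+\lambda|Q\setminus B|=V+\lambda(|Q|-m)\ge V.$$

For any $Q$, submodularity gives $g(Q)\ge g(Q\cap B)+g(Q\cup B)-g(B)$. If $Q\cup B$ is not cheap, the right side exceeds $V$. If it is cheap, (7) shows that the right side is at least $x^\star(Q\cap B)+\lambda|Q\setminus B|=x^\star(Q)$. ∎

**Proof of approximation ratio.** Consider the myopic mode first; its curvature bound is due to [9]. For $|Q|=m$ we have $\sum_{i\in Q}w_i\ge g(Q)\ge f^\star$. The value $f(S(Q))$ is at least $\max_{i\in Q}w_i$, and also at least $(1-\nu)\sum_{i\in Q}w_i$. This gives the first term of (5).

For the other two modes we use the following observation. Let $H_k\subseteq\mathcal C_k$ and $|Q|\ge m$, and let $y\in\mathbb R^{\mathcal R}_{\ge0}$ vanish on $Q\setminus\bigcup_kH_k$. Then

$$\sum_k y|_{H_k}\langle|Q\cap H_k|\rangle\ge y\langle m\rangle.\tag{8}$$

To see this, replace each $Q\cap H_k$ by equally many robots of $H_k$ with the smallest entries. The new set has size $|Q|$, and its $y$-weight is the left side of (8).

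Put $\theta=V/(4\alpha)$ and $W=\{i:x_i^\star<\theta\}$.

*Case 1: $x^\star(W)\ge V/2$.* Add robots of $W$ one at a time to obtain $W'\subseteq W$ with $V/2\le x^\star(W')\le V$. Let $y$ equal $x^\star$ on $W'$ and zero elsewhere. Lemma 2 gives $g(Q)\ge g(Q\cap W')\ge y(Q)$ for all $Q$. So $(S^\star,y)$ restricts to an $(\infty,1)$-certificate in each clique. Moreover,

$$y\langle m\rangle\ge V/2-\alpha\theta=V/4.$$

In the uncapped mode, (3) and (8) with $H_k=\mathcal C_k$ give

$$\beta\sum_kf(S(Q\cap\mathcal C_k))\ge V/64\qquad\text{whenever }|Q|\ge m.$$

By (4), $\operatorname{val}(S)\ge f^\star/(128\beta\Delta)$. This mode has probability $1/4$, and $\Delta\le\rho(\Delta)$. The second term of (5) follows.

*Case 2: $x^\star(W)<V/2$.* Let $y$ equal $x^\star$ outside $W$ and zero on $W$. Then $y\langle m\rangle\ge V/2$.

Fix $r$ in the capped mode, and let $U$ be the unique grid point in $(V/\Lambda,V]$. We claim that

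$$\beta\operatorname{val}(S)\ge\min\{U,V/(32\Delta)\}.\tag{9}$$

Let $|Q|\ge m$. Suppose some $i\in Q$ has $w_i\ge U$. Then $U_i\ge\Lambda U$, so robot $i$ plays a strategy of value at least $U_i/\Lambda\ge U$. Hence $f(S(Q))\ge U$.

Otherwise $w_i<U$ for all $i\in Q$. Let $H_k=\{i\in\mathcal C_k:U/\Lambda\le w_i<U\}$, which is the group with cap $U$ in clique $k$. If $y_i>0$, then Lemma 2 gives

$$f(s_i^\star)\ge\min\{V,x_i^\star\}\ge\theta\ge U/\Lambda.$$

Thus $y$ vanishes on $Q\setminus\bigcup_kH_k$. Also, $s_i^\star$ is allowed for every $i\in H_k$ with $y_i>0$. Give these robots their strategies $s_i^\star$, and give the other robots of $H_k$ any allowed strategies. By Lemma 2, monotonicity and $U\le V$, this plan and $y|_{H_k}$ form a $(U,1)$-certificate. Hence (3) gives

$$\beta f(S(Q\cap H_k))\ge\min\left\{U,\tfrac1{16}\,y|_{H_k}\langle|Q\cap H_k|\rangle\right\}.$$

If the minimum equals $U$ for some $k$, then $\beta f(S(Q))\ge U$. If not, sum over $k$ and apply (8) and (4) to get $\beta\Delta f(S(Q))\ge V/32$. This proves (9).

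As $r$ varies, $U$ is uniform on the $L$ powers of two in $(V/\Lambda,V]$. The $h$-th largest of them exceeds $V/2^h$. So at least $\min\{L,\log(16\Delta)\}$ of them are at least $V/(32\Delta)$. Since $L\le\log(16\alpha)$, these values have probability at least $\Delta/\rho(\Delta)$. The capped mode therefore contributes at least

$$\frac14\cdot\frac{\Delta}{\rho(\Delta)}\cdot\frac{f^\star}{64\beta\Delta}=\frac{f^\star}{256\beta\rho(\Delta)}$$

to the expectation. This proves (5) in both cases. ∎

**Proof of running time.** Apart from the solver, both algorithms run in polynomial time.

For (a), enumerate the at most $D^\omega$ plans of a group. For each plan and each $q$, maximize $x\langle q\rangle$ subject to $x\ge0$ and to $x(Q)\le f(S(Q))$ for all $Q$ with $f(S(Q))<U$. This is a linear program with $2^{O(\omega)}$ constraints.

For (b) and (c), let $Y$ be the set of all allowed strategies of the group. Define

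$$\Pi=\{u\in\mathbb R_{\ge0}^Y:u(T)\le f(T)\text{ for all }T\subseteq Y\text{ with }f(T)<U\},$$

and put $\bar u_i=u(\mathcal X_i\cap Y)$. A $(U,1)$-certificate $(S,x)$ gives a point of $\Pi$: set $u_{s_i}=x_i$ and set all other entries to zero. Indeed, $f(T)<U$ implies $u(T)\le f(T\cap S(H))\le f(T)$. Hence $\max_{u\in\Pi}\bar u\langle q\rangle\ge P(q)$.

An *$\eta$-test* takes $u\ge0$ and either returns a violated inequality of $\Pi$ or accepts. It may accept only if

$$\eta f(T)\ge\min\{U,u(T)\}\qquad\text{for all }T\subseteq Y.\tag{10}$$

*A polynomial-time $\eta$-test gives a polynomial-time $2D\eta$-solver.* The ellipsoid method decides in polynomial time whether a rational polytope is empty, given a separation oracle and a bound on the bit length of its inequalities [16]. Apply it to $\Pi\cap\{u:\bar u\langle q\rangle\ge\tau\}$. Separate the constraints $u\ge0$ and $\bar u\langle q\rangle\ge\tau$ directly, then call the test, and stop if the test accepts. All returned cuts are valid. So the method either finds an accepted point with $\bar u\langle q\rangle\ge\tau$ or correctly reports emptiness.

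The maximum of $\bar u\langle q\rangle$ over $\Pi$ is at most $\sum_{s\in Y}f(s)$. If it is positive, it is at least $\mu/|Y|$, where $\mu$ is the least positive value of a single strategy. This is seen by giving weight $\mu/|Y|$ to every strategy of positive value. Trying polynomially many powers of two for $\tau$ therefore yields a point that satisfies (10) and $\bar u\langle q\rangle\ge P(q)/2$. If every trial fails, the maximum is zero and we take $u=0$.

Each robot now takes its strategy $s_i$ of largest weight and sets $x_i=2Du_{s_i}\ge2\bar u_i$. Then $x\langle q\rangle\ge P(q)$, and (10) gives (2) with $\beta=2D\eta$.

*The test for (b).* Sort $Y$ by decreasing $u$. Call the given routine on every prefix, with every cardinality. If a returned set violates an inequality of $\Pi$, report it. Otherwise accept.

Suppose the test accepts. Inequality (10) is immediate for $\eta\ge\gamma$ when $\gamma f(T)\ge U$, so let $\gamma f(T)<U$. Let $t_j$ be the $j$-th element of $T$ in the sorted order. On the prefix ending at $t_j$, the routine returns $j$ strategies whose joint value is at most $\gamma f(T)<U$. Each has weight at least $u_{t_j}$. Their inequality is not violated, so $ju_{t_j}\le\gamma f(T)$. Summing over $j$ gives $u(T)\le\gamma(1+\ln|Y|)f(T)$. Thus $\eta=\gamma(1+\ln(\omega D))$ works.

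*The test for (c).* Assign each $a\times b$ rectangle to a point of the lattice $a\mathbb Z\times b\mathbb Z$ that it contains. A *pile* consists of the rectangles with the same shape and the same assigned point. Each target is covered from at most nine piles per shape.

The test checks the inequalities of $\Pi$ for all sets contained in a single pile. If they all hold and $f(T)<U$, then summing over the piles gives $u(T)\le18f(T)$. So $\eta=18$ works.

It remains to check one pile in polynomial time. Move its common point to the origin, and order its rectangles $s_1,\dots,s_n$ from left to right. Let $E_j$ be the vertical extent of $s_j$. For a subset $T$ of the pile, put

$$I_j=\bigcup_{h\le j,\ s_h\in T}E_h,\qquad J_j=\bigcup_{h>j,\ s_h\in T}E_h.$$

All $E_h$ contain zero. So each of these unions is empty or is one of $O(n^2)$ intervals.

A target with negative abscissa lies within the horizontal extents of exactly a prefix $s_1,\dots,s_j$. It is covered if and only if its ordinate lies in $I_j$. Every other target corresponds in the same way to a suffix and to some $J_j$. Hence $f(T)=\sum_{j=0}^nc_j(I_j,J_j)$ for computable target counts $c_j$.

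Subsets $T$ correspond to paths through the states $(I_j,J_j)$ with $I_0=J_n=\emptyset$. Step $j$ either skips $s_j$ and keeps the state, or takes $s_j$ with $I_j=I_{j-1}\cup E_j$ and $J_{j-1}=J_j\cup E_j$. A dynamic program over these states and the running target count finds the largest $u(T)$ for each value of $f(T)$. This reveals a violated inequality if one exists. ∎

### c) Proof for Theorem 2

Parts 1 and 2 use the same layout. There are $K'\le K-1$ *active* cliques of $n$ robots each, with $K'n\le\alpha$. One further clique has $\alpha$ robots. For a parameter $M\in\{1,\dots,K'n\}$, exactly $\alpha-K'n+M$ of these robots are *baits*, whose strategies have a very large additive value. The other robots of this clique are worthless, and each remaining clique consists of one worthless robot.

The attacker's best choice is to remove all baits and leave $M$ active robots. So $\operatorname{val}(S)$ is the least value of any $M$ active robots. The active cliques have no information about $M$.

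**Proof of part 1.** The claim is trivial for $\alpha<8$, so let $\alpha\ge8$. Put $K'=\min\{K-1,\lfloor\alpha/8\rfloor\}\ge K/16$. Let $d\ge1$ be the largest integer with $8K'(4K)^{d-1}\le\alpha$, and put $n=8(4K)^{d-1}$. Then $\alpha<(4K)^{d+2}$, so $d\ge\log\alpha/(9\log K)$.

Number the robots of each active clique from $1$ to $n$. Each robot has two strategies at each level $t\in\{0,\dots,d-1\}$. An independent fair coin makes one of the two *private* and the other a *decoy*. A private strategy has a label of its own. The level-$t$ decoy of robot number $j$ has the label $(j,t)$, in every active clique.

Put $m_t=K'(4K)^t$. On the active strategies, define

$$f(T)=\sum_{t=0}^{d-1}2^{-t}\min\{m_t,\ \text{number of distinct level-}t\text{ labels in }T\}.$$

This function is monotone and submodular. Choose $\sigma$ uniformly from $\{0,\dots,d-1\}$ and set $M=m_\sigma$. The plan of private level-$\sigma$ strategies shows that $f^\star\ge2^{-\sigma}M=K'(2K)^\sigma$.

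Within one clique all labels are distinct. Hence, once the algorithm's random choices are fixed, the active robots' outputs depend neither on $\sigma$ nor on the fair coins. Let $t^*$ be a median of their chosen levels.

*Suppose $\sigma>t^*$.* At least $K'n/2\ge M$ robots use levels at most $t^*$. Any $M$ of them have value at most $\sum_{t\le t^*}K'(2K)^t\le2K'(2K)^{t^*}$. The ratio is at most $2(2K)^{t^*-\sigma}$.

*Suppose $\sigma\le t^*$.* At least $K'n/2$ robots use levels at least $t^*$. Each of them has chosen a decoy independently with probability $1/2$. By Chebyshev's inequality, there are at least $K'n/8$ such decoys, except with probability at most $8/(K'n)\le1/(K'd)$.

In that event, take the $8M/K'\le n$ robot numbers that carry the most such decoys. Together they carry at least $M$ of them. The decoys with one robot number have joint value at most $\sum_{t\ge t^*}2^{-t}\le2^{1-t^*}$. Hence $\operatorname{val}(S)\le(8M/K')\,2^{1-t^*}$, and the ratio is at most $16\cdot2^{\sigma-t^*}/K'$.

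Summed over $\sigma$, the bounds in the first case total at most $2/K'$, and those in the second total at most $32/K'$. The ratio never exceeds one. So its expectation, including the exceptional event, is at most

$$\frac{35}{K'd}=O\left(\frac{\log K}{K\log\alpha}\right).$$

Averaging over the algorithm's random choices shows that some fixed instance satisfies this bound. ∎

**Proof of part 2.** Let $K'$ be the largest even number at most $K-1$, so that $K'\ge4\ln\alpha$. Put $n=\lfloor\alpha/K'\rfloor$, $M_0=K'n/2\ge\alpha/4$ and $\epsilon=M_0^{-1/2}$.

Each active robot can cover either a target of weight $1$ common to all active robots, or a target of its own of weight $\epsilon$. Say that a clique *spreads* if any of its robots takes the second option. Let $\pi_k$ be the probability that active clique $k$ spreads. These events are independent, and their probabilities do not depend on $M$.

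If $\sum_k\pi_k\ge K'/4$, take $M=1$. Then $f^\star\ge1$. Except with probability at most $e^{-K'/4}$, some clique spreads, and then $\operatorname{val}(S)\le\epsilon$.

Otherwise take $M=M_0$. Then $f^\star\ge\epsilon M_0=1/\epsilon$. By Hoeffding's inequality, at most $K'/2$ cliques spread, except with probability at most $e^{-K'/8}$. In that event at least $M_0$ robots cover the common target, so $\operatorname{val}(S)\le1$.

In both cases the expected ratio is at most $\epsilon+e^{-K'/8}\le3/\sqrt\alpha$. ∎

**Proof of part 3.** We may assume that $\alpha$ is large. Put $m=\lfloor\sqrt\alpha\rfloor$, $b=\lceil\alpha^{1/4}\rceil$, $N=\alpha+m$ and $D=2$. Independently for each robot, with probability $8m/N$, put one of its two strategies, chosen uniformly, into a hidden set $Z$. Following [5], let

$$f_Z(T)=\min\{m,\ |T\setminus Z|+\min\{b,|T\cap Z|\}\}.$$

This is a matroid rank function. A plan that avoids $Z$ shows that $f^\star=m$.

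Fix the algorithm's random choices and run it on $f_\emptyset$. For each query $T$, fix a subset $T'\subseteq T$ of size $\min\{m,|T|\}$. If $|T'\cap Z|\le b$, then $f_Z(T)=f_\emptyset(T)$. The opposite event has probability at most $\binom mb(4m/N)^b\le4^b/b!$. There are at most $2^b$ queries. So, except with probability $8^b/b!$, the algorithm returns the same plan on $f_Z$ as on $f_\emptyset$.

The number of strategies of this fixed plan that lie in $Z$ is binomial with mean $4m$. By the Chernoff bound it is at least $m$, except with probability $e^{-m}$. The attacker then leaves $m$ such strategies, whose value is at most $b$. The expected ratio is therefore at most

$$b/m+8^b/b!+e^{-m}=O(\alpha^{-1/4}).$$

Averaging over the algorithm's random choices gives a fixed $Z$ with this bound. ∎
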